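\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{assumption}{Assumption A1}

\newcommand{\XX}{\mathcal{X}}
\newcommand{\Act}{\mathcal{A}}
\newcommand{\PK}{\mathcal{P}}
\newcommand{\Dn}{\mathcal{D}_n}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\gap}{\mathbf{g}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Qmax}{Q_{\max}}
\newcommand{\Rmax}{R_{\max}}
\newcommand{\pihat}{\hat{\pi}_n}
\newcommand{\Loss}{\mathrm{Loss}}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{Classification-based Approximate Policy Iteration:\\
An Elementary Proof of the Performance Bound}
\author{Claude}
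\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Classification-based approximate policy iteration (CAPI) improves a policy by
fitting a cost-sensitive classifier to estimated action-values. Farahmand,
Precup, Barreto, and Ghavamzadeh bounded its performance loss in terms of a
local Rademacher complexity and the action-gap regularity of the problem, by an
argument that rests on Talagrand's inequality. We give a short, self-contained
proof. It applies an elementary martingale estimate to a single random variable,
whose conditional variances are small because the loss is non-negative. We
obtain the same bound, with the same factor in front of the approximation error,
for any finite number of actions. The original proof tacitly assumes that exact
ties between actions have probability zero. We show that the bound can be false
otherwise, and our theorem includes the additional term that covers this case.
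\end{abstract}

%=====================================================================
\section{Introduction}

\IEEEPARstart{P}{olicy} iteration in a large discounted Markov Decision Process
(MDP) requires two approximations. The action-value function of the current
policy has to be estimated, and the next policy has to be taken from a
manageable space. Classification-based methods
\cite{LagoudakisParr03,Lazaric10} choose that policy by training a classifier on
sampled states. The CAPI framework of Farahmand et al.~\cite{CAPI} combines this
step with an arbitrary estimator of the action-values.

The main result of \cite{CAPI}, its Theorem~2, is a finite-sample bound on the
performance loss of CAPI. The estimation error of the classifier enters through
the fixed point of a \emph{local Rademacher complexity}. A policy evaluation
error $\eps$ enters as $\eps^{1+\zeta}$, where $\zeta$ measures the
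\emph{action-gap regularity} \cite{Farahmand11}. The proof quotes Theorem~3.3 of
Bartlett, Bousquet, and Mendelson~\cite{BBM05}, which is derived from
Talagrand's concentration inequality for empirical processes
\cite{Talagrand96,Bousquet02}. It also uses a Loss Distortion Lemma that compares
three empirical losses, two applications of Bernstein's inequality, and an error
propagation inequality from \cite{Lazaric10}.

Our contribution is a proof that quotes none of these results. It is based on
two observations. First, when two policies disagree at a state, their losses
there add up to at least the action-gap. This accounts for the policy evaluation
error in one line. Second, the loss is non-negative. Consequently, the effect of
one sample on the relevant supremum over policies is bounded by the losses of
two policies that do not depend on that sample. The textbook martingale argument
then gives all the concentration that is needed.

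The statement in \cite{CAPI} needs one correction. Its action-gap assumption
does not restrict the states at which the gap is exactly zero, while its proof
treats those states as absent. We allow them to have probability $\tau$ and
obtain an additional term of order $\tau\eps$. When ties have probability zero,
or when $\zeta=0$, one can take $\tau=0$, and our Theorem~\ref{thm:main} is the
bound of \cite{CAPI}. For every $\zeta>0$, an example with ties shows that the
bound is false without an additional term (Proposition~\ref{prop:ties}).

%=====================================================================
\section{Background and Notation}

We keep the notation of \cite{CAPI} as far as possible.

\subsection{Markov Decision Processes}

Let $\XX$ be a measurable state space, $\Act$ a finite set of at least two
actions, $\PK(\cdot|x,a)$ the transition kernel, and $\gamma\in[0,1)$ the
discount factor. The expected reward satisfies $|R(x,a)|\le\Rmax$, where
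$\Rmax>0$. We put $\Qmax=\Rmax/(1-\gamma)$ and $B=2\Qmax$.

A policy is a measurable map $\pi:\XX\to\Act$, and its kernel is
$\PK^\pi(\cdot|x)=\PK(\cdot|x,\pi(x))$. Kernels act on functions to their right
and on distributions to their left. The value and action-value functions of
$\pi$ are bounded by $\Qmax$ and satisfy
\begin{equation}\label{eq:bellman}
Q^\pi(x,a)=R(x,a)+\gamma\int V^\pi(y)\,\PK(\mathrm{d}y|x,a),
\qquad V^\pi(x)=Q^\pi(x,\pi(x)).
\end{equation}
We fix an optimal policy $\pi^*$ and write $V^*=V^{\pi^*}$ and
$\PK^*=\PK^{\pi^*}$.

\subsection{Action-Gap Regularity}

The action-gap $\gap_Q(x)$ is the largest of the numbers $Q(x,a)$, $a\in\Act$,
minus the second largest, counted with multiplicity. With two actions,
$\gap_Q(x)=|Q(x,1)-Q(x,2)|$. Fix a policy space $\Pi$ and a distribution $\nu$
on $\XX$.

\begin{assumption}[Action-Gap]
There are $c_g>0$, $\zeta\ge0$, and $\tau\ge0$ such that
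\[
\nu\{\gap_{Q^\pi}\le t\}\le\tau+c_g t^\zeta
\qquad\text{for all }\pi\in\Pi\text{ and }t>0 .
\]
\end{assumption}

The hypothesis of \cite{CAPI} is that $|\Act|=2$ and
\begin{equation}\label{eq:original}
\nu\{0<\gap_{Q^\pi}\le t\}\le c_g t^\zeta
\qquad\text{for all }\pi\in\Pi\text{ and }t>0 .
\end{equation}
It implies A1 with $\tau=\sup_{\pi\in\Pi}\nu\{\gap_{Q^\pi}=0\}$. For $\zeta=0$,
Assumption~A1 always holds with $c_g=1$ and $\tau=0$.

%=====================================================================
\section{CAPI Framework}\label{sec:capi}

CAPI starts from a policy $\pi_0\in\Pi$. At iteration $k=0,\dots,K-1$, it obtains
an estimate $\hat Q^{\pi_k}$ of $Q^{\pi_k}$ by any method. It then draws a sample
$\Dn^{(k)}$ of $n$ i.i.d.\ states from $\nu$, independently of
$(\pi_k,\hat Q^{\pi_k})$, and selects
\begin{equation}\label{eq:capi}
\pi_{k+1}\in\argmin_{\pi\in\Pi}\ \frac1n\sum_{X_i\in\Dn^{(k)}}
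\Big[\max_{a}\hat Q^{\pi_k}(X_i,a)-\hat Q^{\pi_k}(X_i,\pi(X_i))\Big].
\end{equation}
With two actions, the bracket is zero when $\pi(X_i)$ is greedy and equals the
estimated gap otherwise, so this is the action-gap-weighted loss of \cite{CAPI}.
With more actions, it is the extension that is proposed there but not analyzed.
As in \cite{CAPI}, we take for granted that the minimizers exist, and that they
and the suprema over policies are measurable.

%=====================================================================
\section{Theoretical Analysis}

For an initial state distribution $\rho$, the performance loss of a policy is
$\Loss(\pi;\rho)=\int(V^*-V^\pi)\,\mathrm{d}\rho$. We first bound the error of a
single iteration, and then the performance loss after $K$ iterations.

\subsection{Approximate Policy Improvement Error}

Fix $\pi'\in\Pi$ and an estimate $\hat Q^{\pi'}$. Let $\Dn=(X_1,\dots,X_n)$ be an
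i.i.d.\ sample from $\nu$, independent of the estimate, with empirical
distribution $\nu_n$. Write $\bP f=\int f\,\mathrm{d}\nu$ and
$\bP_nf=\int f\,\mathrm{d}\nu_n$. The pointwise and expected losses of $\pi$ are
\[
l^{\pi'}(\pi)(x)=\max_aQ^{\pi'}(x,a)-Q^{\pi'}(x,\pi(x))\in[0,B],
\qquad L^{\pi'}(\pi)=\bP\,l^{\pi'}(\pi).
\]
We drop the superscript when $\pi'$ is fixed. Let $\hat l(\pi)$ be defined like
$l(\pi)$, with $\hat Q^{\pi'}$ in place of $Q^{\pi'}$, and let $\pihat$ minimize
$\bP_n\hat l(\pi)$ over $\Pi$. The policy evaluation error is measured on the
sample only:
\[
\eps=\|\hat Q^{\pi'}-Q^{\pi'}\|_{\infty,\Dn}
=\max_{i\le n,\ a\in\Act}|\hat Q^{\pi'}(X_i,a)-Q^{\pi'}(X_i,a)| .
\]

For a function class $\FF$, let
$R_n\FF=\sup_{f\in\FF}\frac1n\sum_i\sigma_if(X_i)$, where the $\sigma_i$ are
independent uniform signs. A non-decreasing $\Psi:[0,\infty)\to[0,\infty)$ is
\emph{sub-root} if $\Psi(r)/\sqrt r$ is non-increasing on $(0,\infty)$. Its fixed
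point $r^*$ is the positive solution of $\Psi(r)=r$, or $0$ if $\Psi\equiv0$. The
only property that we use is $\Psi(r)\le\sqrt{rr^*}$ for $r\ge r^*$.

\begin{theorem}\label{thm:step}
Let Assumption A1 hold, and let $\Psi$ be a sub-root function with fixed point
$r^*$ such that
\begin{equation}\label{eq:complexity}
\Psi(r)\ge2\Qmax\,
\E\Big[R_n\big\{l^{\pi'}(\pi):\pi\in\Pi,\ \bP[l^{\pi'}(\pi)]^2\le r\big\}\Big]
\qquad\text{for all }r\ge r^* .
\end{equation}
Then for every $0<\delta<1$, with probability at least $1-\delta$,
\[
L(\pihat)\le12\inf_{\pi\in\Pi}L(\pi)+c_1r^*+c_2\eps^{1+\zeta}
+c_3\frac{\ln(1/\delta)}{n}+c_4\tau\eps ,
\]
where $c_1=512/\Qmax$, $c_2=1536\cdot4^\zeta c_g$, $c_3=1024\,\Qmax$, and
$c_4=1536$.
\end{theorem}

The proof is given in Appendix~\ref{app:proof}. For $\tau=0$ and two actions,
this is Theorem~1 of \cite{CAPI}. The last term has a simple source. At a tied
state the choice of action costs nothing, but the estimated gap can be as large
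as $2\eps$. A classifier from a restricted space may pursue this spurious gain at
the price of real mistakes elsewhere. Appendix~\ref{app:ties} shows that this
does happen.

\subsection{Performance Loss of CAPI}

The main result involves two quantities defined in \cite{CAPI}.

\begin{definition}[Worst-Case Greedy Policy Error]
$d(\Pi)=\sup_{\pi'\in\Pi}\inf_{\pi\in\Pi}L^{\pi'}(\pi)$.
\end{definition}

\begin{definition}[Concentrability Coefficient]
Let $c_{\rho,\nu}(j,m;\pi)$ be the supremum norm of the density of
$\rho(\PK^*)^j(\PK^\pi)^m$ with respect to $\nu$, or $\infty$ if there is no
density. For $K\ge1$ and $s\in[0,1]$, let
\[
C_{\rho,\nu}(K,s)=\frac{1-\gamma}{2}\sum_{j=0}^{K-1}\gamma^{(1-s)j}
\sum_{m\ge0}\gamma^m\sup_{\pi\in\Pi}c_{\rho,\nu}(j,m;\pi).
\]
\end{definition}

\begin{theorem}\label{thm:main}
Let $\pi_0,\dots,\pi_K$ be generated as in Section~\ref{sec:capi}. Suppose that
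Assumption A1 holds, and that a sub-root function $\Psi$ with fixed point $r^*$
satisfies \eqref{eq:complexity} for every $\pi'\in\Pi$. For $0<\delta<1$, put
$\eps_k=\|\hat Q^{\pi_k}-Q^{\pi_k}\|_{\infty,\Dn^{(k)}}$ and
\[
\mathcal{E}(s)=12\,d(\Pi)+c_1r^*
+\max_{0\le k\le K-1}\gamma^{(K-k-1)s}
\big(c_2\eps_k^{1+\zeta}+c_4\tau\eps_k\big)
+c_3\frac{\ln(K/\delta)}{n},
\]
with the constants of Theorem~\ref{thm:step}. Then, with probability at least
$1-\delta$,
\[
\Loss(\pi_K;\rho)\le\frac{2}{1-\gamma}
\Big[\inf_{s\in[0,1]}C_{\rho,\nu}(K,s)\,\mathcal{E}(s)+\gamma^K\Rmax\Big].
\]
\end{theorem}

This theorem is also proved in Appendix~\ref{app:proof}. For $\tau=0$ and two
actions, it is Theorem~2 of \cite{CAPI}. It does not require the loss class to
be convex or star-shaped, or the estimates $\hat Q^{\pi_k}$ to be bounded by
$\Qmax$.

%=====================================================================
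\section{Comparison with Other Work}

The closest work is \cite{CAPI}, to which the form of both theorems is due, as
is the division into one-step error and error propagation. That proof treats
separately the uniform deviation of the empirical loss, its distortion by the
estimated action-values, and the empirical loss of the best policy. Here the
first and third are contained in one random variable, and the second reduces to
the pointwise inequality \eqref{eq:pointwise}.

Our argument also settles three points in the proofs of the arXiv version of
\cite{CAPI}. The Loss Distortion Lemma takes the gap to exceed $4\eps$ outside
the set $\{0<\gap\le4\eps\}$, which is where ties are overlooked. It applies
Bernstein's inequality to that set although $\eps$ depends on the sample;
Lemma~\ref{lem:count} below is uniform in the threshold. Finally, the union bound
there produces $\ln(3/\delta)$, whereas we obtain the stated $\ln(1/\delta)$ on
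the whole range $0<\delta<1$.

It is known that non-negativity helps with lower deviations of empirical
processes. Panchenko~\cite[Theorem~2]{Panchenko01} used Talagrand's method to
show that, for $[0,1]$-valued classes, they concentrate at a scale set by the
largest second moment. Eshima, Esposito, and Paudice~\cite{Eshima26} proved a
one-sided McDiarmid-type inequality by tensorizing the Kullback--Leibler
divergence, and deduced a global Rademacher bound for non-negative unbounded
losses. Our variance estimate expresses the same phenomenon. Kanade, Rebeschini,
and Va\v{s}kevi\v{c}ius~\cite{Kanade22} obtain localized bounds without quoting
Talagrand's inequality, by using offset Rademacher complexities and an
exponential Efron--Stein inequality.

The tools that we use are classical, and we prove the versions we need. The
exponential moment bound in Lemma~\ref{lem:martingale} is the variance form of
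the method of bounded differences \cite{McDiarmid98}. Lemma~\ref{lem:count} is a
crude linear bound on an empirical distribution function, of the kind studied in
\cite{Daniels45,ShorackWellner78}. Normalizing a process by the truncated
expected loss and bounding its mean level by level follows
\cite{Massart00,BBM05}; the integral in \eqref{eq:mean} is a continuous form of
their peeling argument. The propagation inequality \eqref{eq:propagation} is due
to Lazaric, Ghavamzadeh, and Munos~\cite{Lazaric10}, and the parameter $s$ is
used as in \cite{FMS10,CAPI}. Kolomeytsev~\cite{Kolomeytsev26} also keeps the
probability of ties as a separate term, in action-gap bounds for a value-based
method.

%=====================================================================
\section{Conclusion and Future Work}

The performance bound for CAPI follows from a martingale estimate, a counting
argument, and the Bellman equations. The same proof covers every finite action
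space and accounts for exact ties. It uses the non-negativity of the loss in an
essential way, and it measures policy evaluation by the largest error on the
sample. We have not addressed whether an equally short argument works when that
error is measured in an $L_p$-norm.

\appendices
%=====================================================================
\section{Concentration Inequalities}\label{app:conc}

We first recall symmetrization. If $\FF$ is a non-empty, uniformly bounded class
and $\bP_n'$ is the average over an independent copy $(X_i')$ of the sample, then
\begin{equation}\label{eq:symm}
\E\sup_{f\in\FF}(\bP-\bP_n)f\le\E\sup_{f\in\FF}(\bP_n'-\bP_n)f
=\E\sup_{f\in\FF}\frac1n\sum_i\sigma_i\big(f(X_i')-f(X_i)\big)\le2\,\E R_n\FF .
\end{equation}

\begin{lemma}\label{lem:martingale}
Let $Z\ge0$ be a bounded function of $X_1,\dots,X_n$. Suppose that, whenever all
variables but one are fixed, $Z$ ranges over an interval of length at most $b$
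and has variance at most $v$. Then for $0<\lambda\le1/b$ and $z>0$,
\[
\Prob\big\{Z>2(\E Z+\lambda nv)+z/\lambda\big\}\le e^{-z}/2 .
\]
\end{lemma}

\begin{proof}
Let $\E_i$ integrate out $X_i$ alone. By independence,
$Z-\E Z=\sum_i\Delta_i$ with $\Delta_i=\E[Z-\E_iZ\mid X_1,\dots,X_i]$. We have
$|\Delta_i|\le b$. Given $X_1,\dots,X_{i-1}$, the variable $\Delta_i$ has mean
zero and, by Jensen's inequality, second moment at most $v$. Since
$e^y\le1+y+y^2$ for $|y|\le1$, the conditional mean of $e^{\lambda\Delta_i}$ is
at most $e^{\lambda^2v}$. Hence $\E e^{\lambda Z}\le e^a$, where
$a=\lambda(\E Z+\lambda nv)$. Markov's inequality for $e^{\lambda Z}-1\ge0$ gives
$\Prob\{\lambda Z>2a+z\}\le(e^a-1)/(e^{2a+z}-1)$, and the denominator is at least
$e^z(e^{2a}-1)\ge2e^z(e^a-1)$.
\end{proof}

\begin{lemma}\label{lem:count}
For a measurable $g:\XX\to\mathbb{R}$, let $G(t)=\nu\{g\le t\}$ and
$G_n(t)=\nu_n\{g\le t\}$. For $z>0$, with probability at least $1-e^{-z}/2$, we
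have $G_n(t)\le\max\{24\,G(t),\,z/n\}$ for all $t$.
\end{lemma}

\begin{proof}
For $1\le m\le n$, let $A_m$ be the union of the sets $\{g\le t\}$ with
$G(t)\le m/(24n)$. These sets increase with $t$, so $\nu(A_m)\le m/(24n)$. If the
inequality fails at $t$, then $m=nG_n(t)$ exceeds $z$ and $A_m$ contains at least
$m$ of the $X_i$. For a given $m>z$, the latter event has probability at most
$\binom nm\big(\frac{m}{24n}\big)^m\le(e/24)^m\le(3e)^{-m}\le3^{-m}e^{-z}$.
Summing over $m\ge1$ gives at most $e^{-z}/2$.
\end{proof}

%=====================================================================
\section{Proof of the Main Result}\label{app:proof}

\begin{proof}[Proof of Theorem~\ref{thm:step}]
Condition on $\hat Q^{\pi'}$. Let $g=\gap_{Q^{\pi'}}$, let $G$ and $G_n$ be as in
Lemma~\ref{lem:count}, and put
\[
z=\ln(1/\delta),\qquad
u=12\inf_{\pi\in\Pi}L(\pi)+\frac{1024\,r^*}{B}+\frac{512\,Bz}{n}.
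\]
Since $z>0$, we can fix $\pi_\circ\in\Pi$ with $L(\pi_\circ)\le u/12$. Writing
$\vee$ for the maximum, define
\[
D(\pi)=L(\pi)-\bP_nl(\pi)+3\,\bP_nl(\pi_\circ),\qquad
Z=\sup_{\pi\in\Pi}\frac{D(\pi)}{u\vee L(\pi)} .
\]
We have $D(\pi_\circ)\ge0$, so $Z\ge0$. Also, $\bP[l(\pi)]^2\le BL(\pi)$ for
every $\pi$.

\medskip\noindent\textbf{Reduction to $Z$.}
At every sample point,
\begin{equation}\label{eq:pointwise}
l(\pihat)-3\,l(\pi_\circ)
=2\big[l(\pihat)-l(\pi_\circ)\big]-\big[l(\pihat)+l(\pi_\circ)\big]
\le2\big[\hat l(\pihat)-\hat l(\pi_\circ)\big]+(4\eps-g)_+ .
\end{equation}
Indeed, if the two policies agree at the point, both differences vanish. If they
disagree, then $l(\pihat)+l(\pi_\circ)\ge g$, and the two differences are within
$2\eps$ of each other. Average \eqref{eq:pointwise} over the sample and use
$\bP_n\hat l(\pihat)\le\bP_n\hat l(\pi_\circ)$. This gives
\begin{equation}\label{eq:basic}
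L(\pihat)\le D(\pihat)+4\eps\,G_n(4\eps)
\le Z\cdot\big(u\vee L(\pihat)\big)+4\eps\,G_n(4\eps).
\end{equation}

\medskip\noindent\textbf{The mean of $Z$.}
For $r\ge u$, let $S(r)=\sup\{D(\pi):\pi\in\Pi,\ L(\pi)\le r\}\ge D(\pi_\circ)\ge0$.
The policies in this supremum satisfy $\bP[l(\pi)]^2\le Br$, and $Br\ge r^*$. By
\eqref{eq:symm} and \eqref{eq:complexity},
\[
\E S(r)\le\frac{2\Psi(Br)}{B}+3L(\pi_\circ)\le2\sqrt{\frac{rr^*}{B}}+\frac u4 .
\]
Since $D(\pi)/(u\vee L(\pi))=\int_{u\vee L(\pi)}^\infty D(\pi)\,r^{-2}\,\mathrm{d}r
\le\int_u^\infty S(r)\,r^{-2}\,\mathrm{d}r$, we get
\begin{equation}\label{eq:mean}
\E Z\le\int_u^\infty\frac{\E S(r)}{r^2}\,\mathrm{d}r
\le4\sqrt{\frac{r^*}{Bu}}+\frac14\le\frac38 .
\end{equation}

\medskip\noindent\textbf{The effect of one sample on $Z$.}
Fix all the sample points except $X_i$. Then
\[
Z=\sup_{\pi\in\Pi}\Big[h(\pi)
+\frac{3\,l(\pi_\circ)(X_i)-l(\pi)(X_i)}{n\,(u\vee L(\pi))}\Big]
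\]
for a bounded function $h$ that does not depend on $X_i$. Let $M=\sup h$. Given
$\eta>0$, choose $\tilde\pi$ with $h(\tilde\pi)\ge M-\eta$. Because the losses
are non-negative,
\[
-\eta-\frac{l(\tilde\pi)(X_i)}{n\,(u\vee L(\tilde\pi))}
\ \le\ Z-M\ \le\ \frac{3\,l(\pi_\circ)(X_i)}{nu}.
\]
The two fractions are at most $B/(nu)$ and $3B/(nu)$. As neither $\tilde\pi$ nor
$\pi_\circ$ depends on $X_i$, their second moments are at most $B/(n^2u)$ and
$9BL(\pi_\circ)/(nu)^2\le B/(n^2u)$. The variance of $Z$ with respect to $X_i$ is
at most $\E_i(Z-M)^2$. Letting $\eta\to0$, we find that
Lemma~\ref{lem:martingale} applies with $b=4B/(nu)$ and $v=2B/(n^2u)$.

\medskip\noindent\textbf{Conclusion.}
Take $\lambda=nu/(32B)$, so that $\lambda\le1/b$, $\lambda nv=1/16$, and
$z/\lambda\le1/16$. By \eqref{eq:mean} and Lemmas~\ref{lem:martingale}
and~\ref{lem:count}, with probability at least $1-\delta$ we have both
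\[
Z\le2\Big(\frac38+\frac1{16}\Big)+\frac1{16}=\frac{15}{16}
\qquad\text{and}\qquad
G_n(4\eps)\le24\,G(4\eps)\vee\frac zn .
\]
On this event, \eqref{eq:basic} gives $L(\pihat)\le u\vee64\,\eps\,G_n(4\eps)$.
If $G_n(4\eps)\le24\,G(4\eps)$, then Assumption~A1 yields
$64\,\eps\,G_n(4\eps)\le c_2\eps^{1+\zeta}+c_4\tau\eps$. Otherwise,
$G_n(4\eps)\le z/n$ and $G(4\eps)<1$. The latter forces $4\eps<B$, so
$64\,\eps\,G_n(4\eps)\le16Bz/n\le u$. In both cases
$L(\pihat)\le u+c_2\eps^{1+\zeta}+c_4\tau\eps$, which is the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $l_k=l^{\pi_k}(\pi_{k+1})$. For each $k$, apply Theorem~\ref{thm:step}
conditionally on $(\pi_k,\hat Q^{\pi_k})$, with $\delta/K$ in place of $\delta$.
By a union bound, with probability at least $1-\delta$,
\begin{equation}\label{eq:each}
\gamma^{(K-k-1)s}\,\bP l_k\le\mathcal{E}(s)
\qquad\text{for all }0\le k<K\text{ and }s\in[0,1].
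\end{equation}
Let $W_k=\max_aQ^{\pi_k}(\cdot,a)$. We have
$W_k\ge Q^{\pi_k}(\cdot,\pi^*(\cdot))$ and $W_k\ge V^{\pi_k}$, so
\eqref{eq:bellman} gives
\begin{align*}
V^*-W_k&\le\gamma\PK^*(V^*-V^{\pi_k}),\\
W_k-V^{\pi_{k+1}}&=l_k+\gamma\PK^{\pi_{k+1}}(V^{\pi_k}-V^{\pi_{k+1}})
\le l_k+\gamma\PK^{\pi_{k+1}}(W_k-V^{\pi_{k+1}}).
\end{align*}
Iterate the second inequality, in which all functions are bounded, and add the
first:
\begin{equation}\label{eq:propagation}
V^*-V^{\pi_{k+1}}\le\gamma\PK^*(V^*-V^{\pi_k})
+\sum_{m\ge0}\gamma^m(\PK^{\pi_{k+1}})^m\,l_k .
\end{equation}
Unrolling this recursion and integrating with respect to $\rho$, we obtain
\[
\Loss(\pi_K;\rho)\le2\gamma^K\Qmax
+\sum_{j=0}^{K-1}\sum_{m\ge0}\gamma^{j+m}\,
\rho(\PK^*)^j(\PK^{\pi_{K-j}})^m\,l_{K-1-j}.
\]
Take any $s$ with $C_{\rho,\nu}(K,s)<\infty$; for other $s$ there is nothing to
prove. Since $l_{K-1-j}\ge0$, each non-zero term of the sum is at most
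$\gamma^{j+m}c_{\rho,\nu}(j,m;\pi_{K-j})\,\bP l_{K-1-j}$. By \eqref{eq:each},
$\gamma^j\,\bP l_{K-1-j}\le\gamma^{(1-s)j}\mathcal{E}(s)$. The double sum is
therefore at most $\frac{2}{1-\gamma}C_{\rho,\nu}(K,s)\,\mathcal{E}(s)$, and
taking the infimum over $s$ completes the proof.
\end{proof}

%=====================================================================
\section{The Effect of Ties}\label{app:ties}

This appendix is not used in the proofs above. It shows that hypothesis
\eqref{eq:original} alone does not give the bound with $\tau=0$.

\begin{proposition}\label{prop:ties}
Let $\zeta>0$ and $\gamma\in[0,1)$. There are a two-action MDP, a policy space
$\Pi$, and distributions $\rho=\nu$ satisfying \eqref{eq:original} with $c_g=1$,
for which the conclusion of Theorem~\ref{thm:main} with the term $c_4\tau\eps_k$
deleted fails for every choice of $c_1,c_2,c_3$ independent of $n$, $K$, $r^*$,
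and the estimates.
\end{proposition}

\begin{proof}
The states are $o$ and $x_j,y_j$ for $j\ge1$. Put $\eta_j=2^{-j^2}$,
$\nu(y_j)=4^{-j}$, and $\nu(x_j)=4^{-j}\eta_j/2$, and give the remaining mass to
$o$. Every transition draws the next state from $\nu$. The reward is $1$ for
action $1$ at the states $x_j$, and $0$ in all other cases. For every policy, the
gap is then $1$ at the $x_j$ and $0$ elsewhere, so \eqref{eq:original} holds with
$c_g=1$. All the coefficients $c_{\rho,\nu}$ equal $1$, so
$C_{\rho,\nu}(K,0)\le1/(2(1-\gamma))$.

Let $\Pi=\{\mu_0,\mu_1,\dots\}$, where $\mu_0$ always takes action $1$, and
$\mu_j$ takes action $2$ exactly on $\{x_j,y_j\}$. Then $l(\mu_0)=0$, and
$l(\mu_j)$ is the indicator of $x_j$. Thus $d(\Pi)=0$ and
$\Loss(\mu_j;\rho)=\nu(x_j)/(1-\gamma)$. Bounding a supremum by a Euclidean norm
shows that the whole loss class has
$\E R_n\le\frac1n\big(\sum_jn\,\nu(x_j)\big)^{1/2}\le n^{-1/2}$. Hence the
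constant function $\Psi=B/\sqrt n$ satisfies \eqref{eq:complexity}, with
$r^*=B/\sqrt n$.

Fix $j\ge1$. Let each estimate be exact for action $1$. For action $2$, let it be
too large by $\eta_j$ at $y_j$ and too small by $\eta_j$ elsewhere. Then
$\eps_k=\eta_j$ for all $k$. For $i\ne j$ we have
$\bP_n\hat l(\mu_i)\ge\bP_n\hat l(\mu_0)$, whereas
\[
\bP_n\hat l(\mu_j)-\bP_n\hat l(\mu_0)=(1+\eta_j)\,\nu_n(x_j)-\eta_j\,\nu_n(y_j)
\longrightarrow-4^{-j}\eta_j(1-\eta_j)/2<0
\]
in probability as $n\to\infty$. So $\pi_K=\mu_j$ with probability tending to one.

Now take $\delta=1/2$, $s=0$, and $K=n$ (or $K=1$ if $\gamma=0$), and let
$n\to\infty$. The bound without the tie term would give
$\nu(x_j)/(1-\gamma)\le c_2\eta_j^{1+\zeta}/(1-\gamma)^2$, that is,
$c_2\ge(1-\gamma)\,2^{\zeta j^2-2j-1}$. No finite $c_2$ satisfies this for all
$j$.
\end{proof}

%=====================================================================
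\end{document}
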